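# The Best Dimension for a Given Dataset: Quadratic Hardness for Embeddings and Near-Optimal Inner Product Sketches With Extra Vectors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This work asks how closely an efficient algorithm can approach the dimension that a given dataset needs. Suppose $q$ Euclidean vectors can be mapped into $\mathbb R^m$ with every squared distance preserved up to relative error $\varepsilon$, where $\varepsilon$ is part of the input and may be polynomially small. For every fixed $0<\gamma<1$, we prove that finding an equally accurate map into dimension $m^{2-\gamma}$ is NP-hard under randomized reductions. In the same sense, the best dimension is hard to approximate within a fixed power of $q$. The exponent 2 is sharp, since dimension $m^2\,\mathrm{polylog}\,q$ can be reached in randomized polynomial time. The barrier disappears if only inner product estimates are required and each data vector may store two short vectors. For that problem, random projections with locally chosen extra vectors come within a polylogarithmic factor of the best dimension on every dataset.

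**INDEX TERMS** Dimension reduction, hardness of approximation, inner product estimation, Johnson–Lindenstrauss lemma, random projections.

## I. INTRODUCTION

Random projections replace long data vectors by short ones from which distances and inner products can be estimated. Their target dimension is chosen for the worst dataset, although a particular dataset may need far fewer coordinates.

Let $X\subset\mathbb R^p$ consist of $q\ge2$ observations. A map $F:X\to\mathbb R^k$, not necessarily linear, is an **$\varepsilon$-embedding** if

$$\big|\|F(x)-F(y)\|^2-\|x-y\|^2\big|\le\varepsilon\|x-y\|^2\qquad(x,y\in X).\tag{I.1}$$

A pair of maps $u,v:X\to\mathbb R^k$ is an **$\varepsilon$-sketch** if

$$|u(x)^Tv(y)-x^Ty|\le\tfrac\varepsilon2\|x-y\|^2\qquad(x,y\in X).\tag{I.2}$$

Write $\mathrm{emb}(X,\varepsilon)$ and $\mathrm{sk}(X,\varepsilon)$ for the least possible $k$. Given an embedding and the norms of the data, the estimate $\frac12(\|x\|^2+\|y\|^2-\|F(x)-F(y)\|^2)$ shows that

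$$\mathrm{sk}(X,\varepsilon)\le\mathrm{emb}(X,\varepsilon)+2.\tag{I.3}$$

Conversely, a sketch with $u=v$ is an embedding. We study how well these two dimensions can be approached in polynomial time.

### A. RELATED LITERATURE

One line of work adapts random projections to the data. Li, Hastie and Church [1] store norms. Li, Kuang, Li and Kang [2] also store inner products with extra vectors, and relate the variance reduction to the geometry of the dataset. Błasiok and Tsourakakis [3] keep the leading singular directions and project the remainder. Nonlinear constructions [4], [5] exploit small intrinsic dimension, but preserve a fractional power of the distance or a limited range of scales.

Another line concerns hardness. Matoušek and Sidiropoulos [6] show that the least distortion of a general metric in a fixed dimension is hard to approximate. Chawin and Haviv [7] prove hardness for low-rank completion of partially specified matrices. In our problem every distance is specified and the input is already Euclidean, so a witness cannot be hidden in missing entries.

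Sketches are closely related to pseudo-Euclidean representations, whose worst-case dimension for general metrics is studied in [8]. We know of no earlier polynomial-factor hardness result for $\mathrm{emb}$, or polylogarithmic approximation for $\mathrm{sk}$.

### B. RANDOM PROJECTIONS IN THE WORST CASE

The worst case is settled. The following sharpens the Johnson–Lindenstrauss lemma [9] and matches the lower bounds of [10], [11].

**Proposition 1 ([12], Theorem 1.1):** For $0<\varepsilon<1/2$,
$$\mathrm{emb}(X,\varepsilon)=O\big(\min\{p,\ q,\ \varepsilon^{-2}\log(2+\varepsilon^2q)\}\big).$$

Requirement (I.2) describes the kind of accuracy that stored norms provide. For unit vectors with inner product $a$, the estimator of [1] has asymptotic variance $(1-a^2)^2/(k(1+a^2))$, which is at most $\|x-y\|^4/k$.

### C. FROM THE WORST DATASET TO THE GIVEN DATASET

The results of [2] show that extra vectors help when they suit the dataset. They leave open how the gain compares with the best possible one. For example, suppose $X$ has an $\varepsilon$-embedding in $m$ dimensions, with $m$ far below $\varepsilon^{-2}$. Can extra vectors, or any other efficient method, reach the same accuracy with about $m$ coordinates?

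The answer is no for embeddings, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For sketches it is yes, up to logarithmic factors.

### D. OUR RESULTS

Our main result is the following.

**Theorem 2:** Fix $0<\gamma<1$. There is a randomized polynomial-time reduction from a graph to a rational dataset $X$, an integer $m$ and a rational $\varepsilon\ge m^{-3}$, with $q\le m^C$ for an absolute constant $C$. With probability at least $2/3$:

1. If the graph is 3-colourable, then $\mathrm{emb}(X,\varepsilon)\le m$.
2. Otherwise, $\mathrm{emb}(X,\alpha\varepsilon)>m^{2-\gamma}/\alpha^2$ for all $1\le\alpha\le m^{(1-\gamma)/2}$.

Proposition 1 shows that a polynomial gap requires polynomially small $\varepsilon$. Our second theorem shows that sketches avoid the barrier, and that the exponents in Theorem 2 cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3:** Given $X$, $\varepsilon>0$ and an integer $m\ge\mathrm{sk}(X,\varepsilon)$, a randomized polynomial-time algorithm finds, with probability at least $2/3$:

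1. an $\varepsilon$-sketch of dimension $\tilde O(m)$;
2. for any prescribed $1\le\alpha\le\sqrt m$, an $\alpha\varepsilon$-embedding of dimension $\tilde O(m^2/\alpha^2)$.

By (I.3), one may take $m=\mathrm{emb}(X,\varepsilon)+2$. The value of $m$ need not be known, since we can try $m=1,2,\dots$ and check each output.

### E. NOTATION

- $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the operator, Frobenius and nuclear norms. We use $\|A^TB\|_*\le\|A\|_F\|B\|_F$.
- $\mathbf 1_a$ is the standard basis vector with index $a$.
- $C$ is an absolute constant that may change between occurrences.
- $\tilde O$ hides a fixed power of $\log(2q)$.
- Running time in Theorem 3 counts real operations, including elementary functions and Gaussian samples.

## II. HARDNESS OF FINDING THE BEST EMBEDDING

We first turn a graph into tests that a small automaton can pass only if the graph is 3-colourable. We then arrange a dataset so that every sufficiently small embedding contains such an automaton. Proofs are in the appendices.

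### A. FROM A GRAPH TO RANDOM TESTS

Assume the graph has an edge. Add isolated vertices so that the number $L$ of vertices is large and even and the first $L/2$ vertices are isolated. Let $n$ be the least power of two with $n\ge L^{100/\gamma}$, and put $d=2n^5$. All $o(1)$ terms refer to $L\to\infty$.

Draw $n^5$ independent **tests**. A test consists of a uniform edge $\{a,b\}$ with $a<b$, a uniform word $w\in\mathbb Z_3^L$, and a second word $w+\mathbf 1_a-\mathbf 1_b$. Both words of test $\tau$ have **root** $\tau\bmod n$. There are $d$ words in all, and each root has $d/n$ of them.

An **automaton of dimension $k$** has a unit vector $z_r\in\mathbb R^k$ for each root, and an orthogonal matrix $O_{j,c}$ for each $1\le j\le L$ and $c\in\mathbb Z_3$. On a word $w$ with root $r$ it outputs $O_{L,w_L}\cdots O_{1,w_1}z_r$. Its **score** on a test is the inner product of its two outputs.

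A proper colouring $\chi$ gives score $-1/2$ on every test, by letting $O_{j,c}$ rotate the plane through $2\pi c\chi_j/3$. The next lemma is a converse.

**Lemma 4:** If the graph is not 3-colourable, then with probability $1-o(1)$ every automaton of dimension at most $n^2$ has average score at least $-\frac12+L^{-2}$.

This is an Occam's razor argument [13], a principle used for hardness of approximation by Kearns and Valiant [14].

With probability $1-o(1)$, different tests differ in their first $L/2$ letters. Assume this from now on. For each word $t$ and $0\le j\le L$, define a **state vector** $v_{t,j}$ by the following inner products:

- $v_{t,j}^Tv_{t',j}=1$ if the two words have the same root and the same first $j$ letters.
- $v_{t,j}^Tv_{t',j}=-1/2$ if they are the two words of a test with edge $\{a,b\}$ and $j\ge b$.
- All other inner products are zero.

The distinct state vectors are orthonormal except for disjoint pairs at angle $2\pi/3$. They therefore exist and are linearly independent. Their construction uses no colouring, in the spirit of the zero-knowledge proof for 3-colouring [15].

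For each **label** $(j,c)$, define matrices $V,V'$ with $d$ columns. If the $j$th letter of word $t$ is $c$, their $t$th columns are $v_{t,j-1}$ and $v_{t,j}$. Otherwise both columns are zero. Then $V^TV=V'^TV'$ and $V^TV'=0$. Hence

$$A=V+V',\qquad B=V-V'\qquad\text{satisfy}\qquad A^TB=0.\tag{II.4}$$

If an image of the state vectors preserves this orthogonality, an orthogonal matrix takes the image of $V$ to the image of $V'$. That matrix will be a transition of the automaton.

### B. MAKING DISTANCES ENFORCE ORTHOGONALITY

A **system** is a list of at most $n^{30}$ matrices, together with a bipartite graph on the list. Each matrix $Z$ has $n$ columns in a common Euclidean space and satisfies $\|Z\|\le\log n$. Adjacent matrices satisfy $Z^TZ'=0$. A single vector is included by padding it with zero columns.

A **$\theta$-copy** in $\mathbb R^k$ assigns a $k\times n$ matrix $\tilde Z$ to each $Z$ so that:

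- every inner product between columns, of the same or different matrices, changes by at most $\theta$;
- $\|\tilde Z^T\tilde Z'\|_*\le\theta n$ for adjacent matrices.

The first condition alone would give only $\theta n^{3/2}$ in the second. The copy is **strict** if also $\|\tilde Z\|\le\log n$ for all $Z$ and $\tilde Z^T\tilde Z'=0$ for adjacent matrices.

**Lemma 5:** From a system one can build, in randomized polynomial time, a dataset $X$ of at most $n^C$ points, pairwise at least $1/(2n)$ apart, with the following properties.

1. If there is a strict $\theta$-copy in $\mathbb R^k$ and $\theta\ge n^{-1/2}\log n$, then $\mathrm{emb}(X,C\theta/n^2)\le k+3n$.
2. If $\mathrm{emb}(X,\delta/n^2)\le k$, then there is a $(C\delta\log^2n)$-copy in $\mathbb R^k$.

The dataset places orthonormal frames far apart and joins adjacent frames by a path. Along the path, one frame shrinks to zero while the other grows from zero. An embedding can rotate each frame by about $\sqrt\delta$. The failure of orthogonality between the endpoints is a product of two such rotations, which gives $\delta$.

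### C. THE REDUCTION

We apply Lemma 5 to random combinations of the columns of $A$ and $B$. A copy nearly preserves short linear relations, so we also include the intermediate vectors of a randomized Hadamard transform [16] that computes these combinations.

Let $H$ be the $d\times d$ Walsh–Hadamard sign matrix. Write $H/\sqrt d=H_1\cdots H_{\log_2d}$, where each $H_l$ is orthogonal and has two nonzero entries per column.

**Procedure 1** Building the system

1. Draw $d^4$ independent uniform matrices $S_i\in\{\pm1\}^{d\times n}$. Let $\mathcal S$ list all matrices $\mathrm{diag}(h)S_i$, with $h$ a column of $H$.
2. Include each distinct state vector once.
3. For each label, each column $\sigma$ of each $S_i$, and $0\le l\le\log_2d$, include every column of $A\,\mathrm{diag}(\sigma)H_1\cdots H_l$. Do the same for $B$.
4. For each label and each $S\in\mathcal S$, include $AS/\sqrt d$ and $BS/\sqrt d$.
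5. For each label and all $S,S'\in\mathcal S$, join $AS/\sqrt d$ to $BS'/\sqrt d$.

**Lemma 6:** With probability $1-o(1)$, Procedure 1 gives a system with the following properties.

1. If the graph is 3-colourable, there is a strict $(n^{-1/2}\log^2n)$-copy in dimension $2(L+1)n$.
2. Suppose there is a $\theta$-copy in $\mathbb R^k$, where $k\ge n$ and
$$\zeta:=\sqrt\theta\log n+\theta\sqrt{k/n}\le1.\tag{II.5}$$
Then some automaton of dimension $k$ has average score at most $-\frac12+CL\sqrt\zeta$.

For $\theta$ near $n^{-1/2}$, the quantity $\zeta$ stays small until $k$ approaches $n^2$. This is the source of the quadratic gap. Lemmas 4–6 give Theorem 2, and taking $\gamma=1/2$ and $\alpha=1$ there gives the following.

**Corollary 7:** There is an absolute $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\mathrm{emb}(X,\varepsilon)$ within a factor $q^c$ on all inputs $(X,\varepsilon)$.

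## III. RANDOM PROJECTIONS WITH LOCAL EXTRA VECTORS

### A. CHOOSING THE EXTRA VECTORS

We let the extra vectors depend on a location and a scale.

**Definition 8:** A **window** is a pair $(c,r)$ with $c\in X$ and $r>0$. Put
$$h_{c,r}(x)=\max\{r,\ \|x-c\|^2/r\}.$$
The dataset is **$(n,\beta)$-flat** if every window has a linear subspace $V_{c,r}\ni c$, spanned by at most $n$ extra vectors, such that
$$\mathrm{dist}(x,V_{c,r})\le\beta\,h_{c,r}(x)\qquad(x\in X).$$

This is a weighted form of Jones's $\beta$-numbers [17]. Every small sketch forces flatness.

**Lemma 9:** If $\mathrm{sk}(X,\varepsilon)\le m$, then $X$ is $(2m+1,\beta)$-flat with $\beta^2=24\varepsilon\sqrt{m+1}$. For each window, the extra vectors can be chosen from $X$ in polynomial time.

### B. COMBINING THE WINDOWS

Different windows must share coordinates, and nearby points must use them in nearly the same way. The next lemma arranges this.

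**Lemma 10:** Let $X$ be $(n,\beta)$-flat. Given access to the subspaces $V_{c,r}$, one can construct in polynomial time a family of $q^{O(1)}$ **links**. Each link $e$ has subspaces $V_e^-\subseteq V_e^+$ of dimension $\tilde O(n)$, a weight $\omega_e:X\to[0,1]$, and one of $\tilde O(1)$ colours. With $d_e(x)=\mathrm{dist}(x,V_e^-)$, the following hold.

1. For every $x$ there is a random chain of distinct links $e_1,\dots,e_j$ with $V_{e_1}^-=0$, $V_{e_i}^+=V_{e_{i+1}}^-$ and $x\in V_{e_j}^+$. It contains $e$ with probability $\omega_e(x)^2$.
2. Links of the same colour have weights with disjoint supports.
3. If $e=e'$, or if $e,e'$ have the same colour and $\omega_e(x)\omega_{e'}(y)>0$, then
$$|\omega_e(x)-\omega_e(y)|\,|\omega_{e'}(x)-\omega_{e'}(y)|\,d_e(x)d_{e'}(y)\le\tilde O(\beta^2)\|x-y\|^2.$$

These bounds do not depend on the ratio of the largest to the smallest distance. The construction indexes scales by the number of points in a ball, as in measured descent [18], and uses the ball growing of [19].

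**Lemma 11:** Under the assumptions of Lemma 10, let $k\ge n$. With probability at least $2/3$, one can find in polynomial time a $(\beta^2/\sqrt k)$-sketch and a $(\beta^2\sqrt{n/k})$-embedding, both of dimension $\tilde O(k)$.

**Procedure 2** Computing the sketch or embedding

1. Construct the links, choosing extra vectors by Lemma 9.
2. Store a Gaussian projection of every data vector.
3. Append one block of corrections per colour, as specified in Appendix G.

After this preprocessing, an inner product estimate costs $\tilde O(k)$ operations. Theorem 3 follows from Lemmas 9 and 11: take $k=576(m+1)$ for part 1, and $k=\lceil576(m+1)(2m+1)/\alpha^2\rceil$ for part 2.

## IV. CONCLUSION AND FUTURE WORK

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best exponent that an efficient embedding algorithm can guarantee, relative to the optimal dimension and up to factors polylogarithmic in $q$, is exactly 2. For sketches it is 1, and random projections with local extra vectors attain it.

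The algorithms treat a fixed dataset, and their logarithmic factors are large, so we make no claim about practical performance. It would be useful to reduce those factors and to allow new query vectors. Two further questions are whether the reduction can be made deterministic, and how well the best dimension can be approximated for constant $\varepsilon$.

## APPENDICES

We use Hoeffding's inequality, Khintchine's inequality in Hilbert space, and the following facts.

- **(F1)** If $Q$ is fixed and $S$ is a uniform sign matrix with $n$ columns, then for $t\ge1$ the probability that $\|QS\|>Ct(\|Q\|_F+\sqrt n\|Q\|)$ is at most $2e^{-t^2n}$ [20, Theorem 3.2].
- **(F2)** An $n\times n$ matrix with independent centred entries in $[-1,1]$ has norm at most $C\sqrt n$, except with probability $2e^{-n}$ [21, Theorem 4.4.5].
- **(F3)** If $G$ is $k\times N$ with independent $\mathcal N(0,1/k)$ entries and $\sqrt N+t\le\sqrt k$, then $\|I-G^TG\|\le C(\sqrt N+t)/\sqrt k$, except with probability $2e^{-t^2}$ [21, Theorem 4.6.1].
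- **(F4)** For positive semidefinite $P,Q$, we have $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$ [22].

### APPENDIX A
### PROOF OF LEMMA 4

*Proof:* 1. Fix an automaton and a root, and let $g(w)$ be the output on $w$. Index the characters of $\mathbb Z_3^L$ by colourings $\chi$. Parseval's identity gives $\sum_\chi\|\hat g(\chi)\|^2=1$ and
$$\mathbb E_w\,g(w)^Tg(w+\mathbf 1_a-\mathbf 1_b)=\sum_\chi\|\hat g(\chi)\|^2\cos\frac{2\pi(\chi_a-\chi_b)}3.$$
Every colouring has a monochromatic edge, and there are at most $L^2/2$ edges. Each test therefore has expected score at least $-\frac12+3L^{-2}$. By Hoeffding's inequality, the average score is below $-\frac12+2L^{-2}$ with probability at most $\exp(-n^5/(2L^4))$.

2. Pad every automaton to dimension $n^2$. Approximate its unit vectors and orthogonal matrices, in Euclidean and operator norm, by nets of mesh $1/(4L^3)$. This changes each score by at most $L^{-2}$ and leaves at most $\exp(CLn^4\log L)$ automata. A union bound applies because $n\ge L^{100}$. ∎

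### APPENDIX B
### PROOF OF LEMMA 5

*Proof:* 1. *The dataset.* Divide all matrices by $\log n$. Give each $Z$ a private copy of $\mathbb R^n$, orthogonal to everything else, and form the two standard isometric dilations
$$U=\begin{bmatrix}Z\\ \pm(I-Z^TZ)^{1/2}\end{bmatrix}.\tag{B.6}$$
We call these *frames*. Each has orthonormal columns, and their mean is $Z$. Frames are adjacent if their matrices are, and adjacent frames are orthogonal.

Choose unit vectors $c_U\in\mathbb R^n$ with $|c_U^Tc_W|\le1/6$ for distinct frames. Normalized random sign vectors do this with probability $1-o(1)$, and the condition can be checked.

A *position* $\mu$ is a vector indexed by the frames. It is either $\mathbf 1_U$, or
$$\Big(1-\frac i{2n}\Big)\mathbf 1_U+\frac i{2n}\mathbf 1_W,\qquad i=0,\dots,2n,\tag{B.7}$$
for adjacent $U,W$. Put $p(\mu)=2n\sum_U\mu_Uc_U$. A difference of positions has at most four nonzero entries, so
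$$2n^2\|\mu-\mu'\|^2\le\|p(\mu)-p(\mu')\|^2\le6n^2\|\mu-\mu'\|^2.\tag{B.8}$$
Let $X$ consist of the points $(p(\mu),0)$ and $(p(\mu),\mu_Uu)$, where $u$ is a column of $U$. It has the stated size and separation.

2. *Proof of part 1.* Divide the strict copy by $\log n$ and apply (B.6) to it. Multiply the lower blocks by independent uniform orthogonal matrices, one for each $Z$. Place these blocks in just two copies of $\mathbb R^n$, one for each side of the bipartition.

The new frames are orthonormal, and adjacent ones are exactly orthogonal. The two frames of one matrix have cross Gram matrix $2\tilde Z^T\tilde Z-I$, in place of $2Z^TZ-I$. By concentration on the sphere, we can choose the rotations so that lower columns belonging to different matrices have inner products at most $C\sqrt{\log n/n}$ in absolute value. All inner products thus change by at most $C\theta$.

Map $(p(\mu),\mu_Uu)$ to $(p(\mu),\mu_U\tilde u)\in\mathbb R^{k+3n}$, where $\tilde u$ is the new column, and keep the points $(p(\mu),0)$. The squared distance to $(p(\mu'),\mu'_Ww)$ changes by
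$$2\mu_U\mu'_W\,|u^Tw-\tilde u^T\tilde w|.$$
This vanishes if $U,W$ are equal or adjacent. Otherwise, $\mu_U\mu'_W>0$ forces $\mu_W=\mu'_U=0$, so $2\mu_U\mu'_W\le\|\mu-\mu'\|^2$. Part 1 follows from (B.8).

3. *Inner products in part 2.* Let $F$ be a $\kappa$-embedding with $\kappa=\delta/n^2$. Consider the differences $F(p(\mu),z)-F(p(\mu),0)$ and $F(p(\mu'),z')-F(p(\mu'),0)$. By polarization, their inner product differs from $z^Tz'$ by at most
$$C\kappa\,(1+n^2\|\mu-\mu'\|^2).\tag{B.9}$$
Let $\tilde U$ have columns $F(p(\mathbf 1_U),u)-F(p(\mathbf 1_U),0)$. All inner products between these columns are correct up to $C\delta$.

4. *Nuclear norms in part 2.* Fix adjacent $U,W$. At position $i$ of (B.7), take the corresponding differences and divide by their coefficients $\mu_U$ or $\mu_W$. This gives matrices $U_i$ for $i<2n$ and $W_i$ for $i>0$, with $U_0=\tilde U$ and $W_{2n}=\tilde W$. For $1\le i\le n$, (B.9) gives
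$$\|U_0-U_i\|_F\le Ci\sqrt{n\kappa},\qquad\|W_{i+1}-W_i\|_F\le C\frac ni\sqrt{n\kappa}.$$
For $1\le j\le n$ and $i\in\{j-1,j\}$, every entry of $U_i^TW_j$ is at most $C\kappa n/j$ in absolute value. Hence $\|U_i^TW_j\|_*\le C\kappa n^{5/2}/j$. Now write
$$U_0^TW_n=U_0^TW_1+\sum_{i=1}^{n-1}\Big[(U_0-U_i)^T(W_{i+1}-W_i)+U_i^T(W_{i+1}-W_i)\Big].$$
It follows that $\|U_0^TW_n\|_*\le C\kappa(n^3+n^{5/2}\log n)\le C\delta n$. By symmetry, the same bound holds for $U_n^TW_{2n}$, and $\|W_{2n}-W_n\|_F\le Cn\sqrt{n\kappa}$. Finally,
$$U_0^TW_{2n}=(U_0-U_n)^T(W_{2n}-W_n)+U_0^TW_n+U_n^TW_{2n}-U_n^TW_n,$$
so $\|\tilde U^T\tilde W\|_*\le C\delta n$.

For each $Z$, average the matrices $\tilde U$ of its two frames and multiply by $\log n$. This is the required copy. ∎

### APPENDIX C
### PROOF OF LEMMA 6

*Proof:* 1. *The list is a system.* Its length is at most $n^{30}$, and (II.4) gives orthogonality on edges. Split the words into $d/n$ groups, each containing every root once. Within a group the columns of $A$ are orthogonal. Thus $\|A\|_F^2\le2d$ and $\|A\|^2\le2d/n$, and likewise for $B$. By (F1), all matrices in step 4 of Procedure 1 have norm at most $C$, with probability $1-o(1)$.

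A vector in step 3 has the form $\sum_tc_t\sigma_ta_t$, where $\sum c_t^2=1$ and the $a_t$ are the columns of $A$ or $B$. By Khintchine's inequality, its length has $L^r$ norm at most $C\sqrt r$. Markov's inequality with $r=C\log n$ bounds all these lengths by $\log n$, with probability $1-o(1)$.

2. *A copy from a colouring.* Start from a proper colouring. Add one uniform element of $\mathbb Z_3$ to all colours, then recolour the first $L/2$ vertices independently and uniformly. Call the result $\chi$. Choose independent uniform signs $\xi_r$ for the roots. If word $t$ is $w$ and has root $r$, put
$$\phi(v_{t,j})=\xi_r\exp\Big(\frac{2\pi\mathrm i}3\sum_{l\le j}w_l\chi_l\Big)\mathbf 1_j\in\mathbb C^{L+1}=\mathbb R^{2(L+1)}.$$
Extend $\phi$ linearly. It preserves inner products in expectation, as the following cases show.

- Different values of $j$ give orthogonal vectors, and different roots give mean zero.
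- Prefixes differing among the first $L/2$ letters give mean zero.
- For the two words of a test, a difference at $a$ alone gives mean zero, because of the common shift.
- A difference at both $a$ and $b$ gives $-1/2$, because $\chi$ is proper.

Let $\Phi=n^{-1/2}(\phi_1,\dots,\phi_n)$ consist of independent copies. For label $(j,c)$, each $\phi_i$ takes $V$ and $V'$ into orthogonal coordinates, where their images differ by a common phase. Hence $(\Phi A)^T\Phi B=0$.

Condition on the colourings. On one group of words, $\sqrt n\,\Phi V$ is an $n\times n$ complex matrix with independent centred entries of modulus at most one. The same holds for $V'$. Applying (F2) to real and imaginary parts and summing over groups gives $\|\Phi A\|^2,\|\Phi B\|^2\le Cd/n$. Since $\Phi$ is independent of the $S_i$, step 1 now bounds every $\|\Phi Z\|$ by $\log n$, with probability $1-o(1)$.

Every nonzero column in the system occurs in step 2 or 3 of Procedure 1. Fix two columns $y,y'$. Conditioning on $\phi$ and using Khintchine's inequality shows that $\phi(y)^T\phi(y')$ has $L^r$ norm at most $Cr$. Conditional on the $S_i$, the variables $\phi_i(y)^T\phi_i(y')$ are independent with mean $y^Ty'$. Symmetrization and Khintchine's inequality therefore give
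$$\big\|(\Phi y)^T\Phi y'-y^Ty'\big\|_{L^r}\le Cr^{3/2}/\sqrt n.$$
Taking $r=C\log n$ and a union bound proves part 1.

3. *Properties of $\mathcal S$.* From here on, $\mathbb E_S$ denotes the average over $\mathcal S$. Orthogonality of the rows of $H$ gives $\mathbb E_SSS^T=nI$. With probability $1-o(1)$, we also have
$$\mathbb E_S\|QS\|\le C(\|Q\|_F+\sqrt n\|Q\|)\quad\text{for every }Q\text{ with }d\text{ columns}.\tag{C.10}$$
To see this, replace $Q$ by $(Q^TQ)^{1/2}$ and normalize $\|Q\|_F=1$. The function $Q\mapsto\|QS_i\|$ is bounded by $\sqrt{dn}$ and is $\sqrt{dn}$-Lipschitz. A net of mesh $1/\sqrt{dn}$ has at most $\exp(Cd^2\log d)$ elements. At each of them, the average over $i$ exceeds its expectation by more than one with probability at most $\exp(-2d^3/n)$. Fact (F1) bounds the expectation. Applying the resulting uniform bound to each $Q\,\mathrm{diag}(h)$ proves (C.10).

4. *Approximate linearity.* Fix a $\theta$-copy and a label. Form $\tilde V,\tilde V'$ from the copies of the state vectors, keeping zero columns zero. Put $\tilde A=\tilde V+\tilde V'$ and $\tilde B=\tilde V-\tilde V'$.

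A linear relation among at most three columns, with coefficients bounded by one, holds in the copy up to a vector of length $3\sqrt\theta$. Each $H_l$ is orthogonal, so it preserves the root mean square of the errors already present. Each stage of the transform therefore adds at most $3\sqrt\theta$ to that root mean square. If $Y_S$ is the copy of $AS/\sqrt d$, we obtain
$$\mathbb E_S\|Y_S-\tilde AS/\sqrt d\|_F^2\le Cn\theta\log^2n.$$
Define $\bar A=(\sqrt d/n)\,\mathbb E_SY_SS^T$. For any matrices $R_S$, Cauchy–Schwarz and $\mathbb E_SSS^T=nI$ give $\|\mathbb E_SR_SS^T\|_F^2\le n\,\mathbb E_S\|R_S\|_F^2$. Hence
$$\|\bar A-\tilde A\|_F\le C\sqrt{d\theta}\log n.\tag{C.11}$$
Define $Y'_S$ and $\bar B$ from $B$ in the same way.

5. *Approximate orthogonality.* The matrix $\bar A^T\bar B$ has rank at most $k$. Let $J$ be the partial isometry in its polar decomposition, so $\|J\|\le1$ and $\|J\|_F\le\sqrt k$. Two applications of (C.10) give
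$$\mathbb E_{S,S'}\|S^TJS'\|\le C\,\mathbb E_{S'}\big(\|JS'\|_F+\sqrt n\|JS'\|\big)\le C\sqrt{nk}.$$
Since $\|Y_S^TY'_{S'}\|_*\le\theta n$,
$$\|\bar A^T\bar B\|_*=\frac d{n^2}\,\mathbb E_{S,S'}\big\langle S^TJS',\,Y_S^TY'_{S'}\big\rangle\le Cd\,\theta\sqrt{k/n}.$$
Together with (C.11) and $\|\tilde A\|_F,\|\tilde B\|_F\le C\sqrt d$, this yields $\|\tilde A^T\tilde B\|_*\le Cd\zeta$.

6. *The automaton.* Put $P=\tilde V^T\tilde V$ and $Q=\tilde V'^T\tilde V'$. Then $P-Q=\frac12(\tilde A^T\tilde B+\tilde B^T\tilde A)$. Minimizing over orthogonal $O$ and using (F4),
$$\min_O\|O\tilde V-\tilde V'\|_F^2=\mathrm{tr}\,P+\mathrm{tr}\,Q-2\|P^{1/2}Q^{1/2}\|_*\le\|P^{1/2}-Q^{1/2}\|_F^2\le Cd\zeta.$$
Take a minimizer as $O_{j,c}$, and take the normalized copies of the vectors $v_{t,0}$ as initial vectors. Each of the $L$ steps adds at most $C\sqrt\zeta$ to the root mean square error over the words. The outputs are thus within $CL\sqrt\zeta$, in root mean square, of the copies of $v_{t,L}$. The two final state vectors of every test have inner product $-1/2$, which proves part 2. ∎

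### APPENDIX D
### PROOF OF THEOREM 2

*Proof:* 1. Apply Lemma 5 to the system of Procedure 1. If one of the checkable conditions in the construction fails, output any admissible instance. This has probability $o(1)$. Put $m=3Ln$, and choose a rational $\varepsilon$ between $n^{-5/2}\log^3n$ and twice that number. Round the coordinates so that squared distances change by relative error at most $\varepsilon/10$. By the separation in Lemma 5, $O(\log n)$ bits per coordinate suffice.

2. If the graph is 3-colourable, Lemmas 6 and 5 embed the unrounded dataset in dimension $2(L+1)n+3n\le m$, with error $Cn^{-5/2}\log^2n\le\varepsilon/2$. This gives an $\varepsilon$-embedding of the rounded dataset.

3. Otherwise, suppose the rounded dataset has an $\alpha\varepsilon$-embedding in dimension $k=\lfloor m^{2-\gamma}/\alpha^2\rfloor$. Then $k\ge n$ and $k\alpha^2\le n^{2-\gamma/2}$. The unrounded dataset has a $2\alpha\varepsilon$-embedding, so Lemma 5 gives a $\theta$-copy with $\theta=C\alpha n^{-1/2}\log^5n$. Thus
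$$\theta\le\theta\sqrt{k/n}\le Cn^{-\gamma/4}\log^5n.$$
Since $n\ge L^{100/\gamma}$, (II.5) gives $\zeta=o(L^{-6})$. Lemma 6 then supplies an automaton of dimension at most $n^2$ with average score at most $-\frac12+o(L^{-2})$. This contradicts Lemma 4. None of the random events used depends on $\alpha$. ∎

### APPENDIX E
### PROOF OF LEMMA 9

*Proof:* 1. Fix a window, write $h=h_{c,r}$, and put $\bar x=(x-c)/h(x)$. Let $u,v$ be an $\varepsilon$-sketch of dimension $m$. The matrix
$$K_{xy}=\frac{(u(x)-u(c))^T(v(y)-v(c))}{h(x)h(y)}$$
has rank at most $m$. Since $h(x)h(y)\ge\max(\|x-c\|,\|y-c\|)^2$, inequality (I.2) gives $|K_{xy}-\bar x^T\bar y|\le3\varepsilon$.

2. If the vectors $\bar x$ span at most $2m$ dimensions, choose a basis among them. Otherwise, choose $2m$ linearly independent ones so that no single exchange more than doubles their Gram determinant. Greedy selection attains the largest volume within a factor $(2m)!$ [23], so $O(m\log(2m))$ further exchanges suffice. Let $V_{c,r}$ be spanned by $c$ and the corresponding data vectors.

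3. Add any $\bar x$ outside the chosen span, and let $A$ be the resulting Gram matrix, of order $s=2m+1$. The squared distance from $\bar x$ to that span is $1/(A^{-1})_{xx}$. By Cramer's rule and the exchange condition, this is at most $2s/\mathrm{tr}\,A^{-1}$.

The corresponding submatrix of $K$ has orthonormal null vectors $b_1,\dots,b_{m+1}$. By Cauchy–Schwarz,
$$\sum_ib_i^TAb_i\le\sqrt{m+1}\,\|A-K\|_F\le3\varepsilon s\sqrt{m+1}.$$
Also $\mathrm{tr}\,A^{-1}\ge\sum_i(b_i^TAb_i)^{-1}\ge(m+1)^2/\sum_ib_i^TAb_i$. The squared distance is therefore at most $24\varepsilon\sqrt{m+1}$. Multiplying by $h(x)^2$ proves the lemma. ∎

### APPENDIX F
### PROOF OF LEMMA 10

*Proof:* Write $d(x,y)=\|x-y\|$, abbreviated to $d$. Let $B(x,r)$ be the closed ball in $X$, let $d_0$ be the least positive distance, and put $\ell=\lceil\log_2q\rceil+1$.

1. *Rounds.* A round consists of weights $w_Z:X\to[0,1]$ and an idle weight $o:X\to[0,1]$, with $o^2+\sum_Zw_Z^2=1$. We call $Z$ a *cell*, identify it with the support of $w_Z$, and discard empty cells. Each round has its own colours, and cells of one colour are disjoint.

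A cell owns at most three windows. Its *list* consists of these windows and the lists of all cells from earlier rounds that meet it. Let $V_Z$ be the sum of the listed subspaces, and let $d_Z=\mathrm{dist}(\cdot,V_Z)$.

A cell is *live at $x$* if it contains $x$ and $o(x)>0$ in every later round built so far. Let $\Lambda(x,y)$ be the largest product $d_Z(x)d_W(y)$ where either $Z$ is live at $x$ and $W$ at $y$, or $Z=W$ is live at one of them. Because lists are inherited, a new round never increases $\Lambda$.

For a round, let $\Delta(x,y)$ be the Euclidean distance between its weight vectors at $x$ and $y$, including the idle weight. We will construct $O(\ell^2)$ rounds, with $O(\ell^2)$ colours and lists of length $O(\ell^2)$, such that
$$\Delta(x,y)^2\,\Lambda(x,y)\le C\ell^5\beta^2d^2.\tag{F.12}$$
Here $\Lambda$ is evaluated just before the round. In the last round, $o=0$ and $Z\subseteq V_Z$ for every cell.

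The first two rounds each have the single cell $X$ with weight one, so $\Delta=0$. The first cell owns nothing. The second owns a window of radius $\mathrm{diam}\,X$.

2. *From rounds to links.* For intersecting cells $Z,Z'$ in rounds $s<t$, create a link with subspaces $V_Z\subseteq V_{Z'}$ and weight
$$\omega_e=w_Z\,o_{s+1}\cdots o_{t-1}\,w_{Z'}.$$
Colour it by the pair of cell colours. This gives property 2.

For property 1, choose independently in each round a cell $Z$ with probability $w_Z(x)^2$, or no cell with probability $o(x)^2$. Consecutive chosen cells form the required chain.

In either nontrivial case of property 3, $d_e(x)d_{e'}(y)$ is at most the value of $\Lambda$ before round $t$, and hence before each earlier round. Both weight differences are at most $\sum_{i\le t}\Delta_i(x,y)$. Thus (F.12) gives property 3.

3. *Invariants.* The remaining rounds come in $\ell-1$ phases. Before each phase we have a positive 1-Lipschitz function $\rho$ and a number $T$ such that, for every $x$:

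- **(I1)** $|B(x,\rho(x))|\le T$.
- **(I2)** Every cell live at $x$ lists a window $(c,r)$ with $d(x,c)\le2r$ and $r\le101\ell\rho(x)$.
- **(I3)** The cells meeting $B(x,\rho(x))$ together list at most $1+15\ell j$ windows, where $j$ phases have been completed.

Initially $\rho=\mathrm{diam}\,X$ and $T=2^{\ell-1}$. Each phase halves $T$. A window as in (I2) has $h_{c,r}(x)\le4r$ and $h_{c,r}(y)\le(2r+d)^2/r$. Therefore
$$\Lambda(x,y)\le C\ell^2\beta^2(\rho(x)+d)^2.\tag{F.13}$$

4. *Centres.* Let $\sigma(x)\ge d_0$ be the least radius for which $B(x,\sigma(x))$ has more than $T/2$ points. Scan $X$ in nondecreasing order of $\sigma$. Accept $x$ as a centre unless an accepted $c$ has $d(x,c)\le\rho(c)/5$. Let $\mathcal C$ be the set of centres. Distinct centres satisfy
$$d(c,c')>\max(\rho(c),\rho(c'))/6.\tag{F.14}$$

Every $x$ has a centre $c$ with $\sigma(c)\le\sigma(x)$ and $d(x,c)\le\rho(x)/4$. If $\sigma(x)\le\rho(x)/2$, then $B(x,\sigma(x))$ and $B(c,\sigma(c))$ both lie in $B(x,\rho(x))$. They intersect by (I1), so $d(x,c)\le2\sigma(x)$. Define
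$$\rho_1(x)=\tfrac1{100}\min\{\rho(x),\ \max(d(x,\mathcal C),d_0)\}.$$
This function is $1/100$-Lipschitz and is smaller than $\sigma$. Hence $|B(x,\rho_1(x))|\le T/2$.

5. *Annulus rounds.* For a centre $c$, write $|x|=d(x,c)$ and put $r_0=\rho(c)/100$. By (F.14), the balls $B(c,3r_0)$ are disjoint. Let $r_{i+1}$ be the largest positive value $|x|\le r_i/4$, if one exists, and $\min(r_i/4,d_0)$ otherwise. Continue up to $r_{2^\ell-1}$, which is at most $d_0$.

Let $\phi_i(x)$ equal $\pi/2$ for $|x|\le r_i$, equal zero for $|x|\ge2r_i$, and be linear in $|x|$ between. Put $\phi_{2^\ell}=0$.

For each depth $l=0,\dots,\ell$, build one round for all centres at once. Call the multiples of $2^{\ell-l}$ in $[0,2^\ell]$ *active*. Consecutive active indices $s<s'$ give a cell $[s,s']$ with weight $\sin\phi_s\cos\phi_{s'}$. Its support is $r_{s'}<|x|<2r_s$, with no lower bound if $s'=2^\ell$. It owns the windows $(c,r_i)$ for those $i\in\{s,(s+s')/2,s'\}$ that are integers below $2^\ell$.

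The idle weight is $\cos\phi_0$ on $B(c,2r_0)$ and one outside these balls. The squares sum to one, since $w_{[s,s']}^2=\sin^2\phi_s-\sin^2\phi_{s'}$. On cells with disjoint index intervals, the values of $|x|$ differ by a factor greater than two. Two alternating colours per round therefore suffice.

6. *These rounds satisfy (F.12).* Assume $\Delta>0$. First suppose $x,y$ do not lie in a common ball $B(c,r_0)$. One of them lies in some $B(c,2r_0)$, so (F.13) gives $\Lambda\le C\ell^2\beta^2(r_0+d)^2$. This suffices if $d\ge r_0/2$. Otherwise, both points lie in $B(c,3r_0)$ and outside $B(c,r_0/2)$. Only $\phi_0$ can differ between them, so $\Delta\le Cd/r_0$, which also suffices.

Now suppose $|x|\le|y|\le r_0$. The function $\phi_i$ can differ at $x$ and $y$ only if
$$|x|<2r_i\quad\text{and}\quad r_i<|y|.\tag{F.15}$$
If $d<|y|/2$, every such $r_i$ exceeds $|y|/4$. At most four weights are nonzero at the two points, so $\Delta\le Cd/|y|$. This bound is trivial for larger $d$.

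Let $i_-$ and $i_+$ be the least and greatest active indices satisfying (F.15). They are positive, so $l\ge1$, and the live cells at $x,y$ have depth $l-1$. The description of the supports shows that each such cell containing $x$ has $s\le i_+\le s'$, and so owns $(c,r_{i_+})$. Likewise, each one containing $y$ owns $(c,r_{i_-})$. For both windows, $h_{c,r_i}(x)\le4r_i$ and $h_{c,r_i}(y)=|y|^2/r_i$. Since $r_{i_+}\le r_{i_-}$, we get $\Lambda\le4\beta^2|y|^2$. This proves (F.12).

7. *The state after these rounds.* Let $c$ be a nearest centre to $x$. If $|x|>r_0$, then $\rho(x)\le101|x|$, so $\rho(x)\le C\rho_1(x)$. Otherwise, each live cell at $x$ has the form $[s,s+1]$ and owns $(c,r_s)$. The choice of radii gives
$$|x|<2r_s,\qquad r_s\le\min\{\rho(x),\ 4\max(|x|,d_0)\}.$$
In both cases (I2) holds with $r\le C\ell\rho_1(x)$. Hence (F.13) holds with $\rho_1$ in place of $\rho$.

We next count the windows listed by cells meeting $B_1=B(x,\rho_1(x))$. If $B_1$ meets $B(c,2r_0)$ for a centre $c$, then $d(x,c)\le\rho(x)/30$. Such a centre is unique by (F.14), and $B(c,2r_0)\subseteq B(x,\rho(x))$. All inherited old windows were therefore counted in (I3).

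Either $B_1=\{c\}$ or $\rho_1(x)\le|x|/100$. In both cases, the index intervals of the annulus cells meeting $B_1$ intersect pairwise, so they share an index $i^*$. A cell of depth $l$ whose windows are inherited is joined to $i^*$ by intervals of distinct greater depths. Their total length is less than $2^{\ell-l}$, which leaves at most three cells per depth. Thus at most $9(\ell+1)$ new windows occur.

8. *The ball round.* Put $\lambda=1/(10\ell)$ and start with $Y=X$. Choose $c\in Y$ and the least $i\ge0$ such that
$$|Y\cap B(c,(i+1)\lambda\rho_1(c))|\le2\,|Y\cap B(c,i\lambda\rho_1(c))|.$$
Necessarily $i\le\ell-1$. Call the smaller set a *core*, delete the larger set from $Y$, and continue until $Y$ is empty. These cores get one colour and cover at least half the points. Repeat on the uncovered points with new colours. At most $\ell$ colours are needed.

For each core define
$$b_Z(x)=\max\Big\{0,\ 1-\frac{10\,d(x,\mathrm{core})}{\lambda\rho_1(c)}\Big\},\qquad w_Z=\frac{b_Z}{(\sum_Wb_W^2)^{1/2}},\qquad o=0.$$
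The cell lies in $B(c,\rho_1(c)/10)$ and owns $(c,\rho_1(c))$.

Set $\rho'=\lambda\rho_1/10$. If the cell meets $B(x,\rho'(x))$, then $0.99\le\rho_1(c)/\rho_1(x)\le1.01$. The cell then lies in $B(x,\rho_1(x))$, and its core is within $0.21\lambda\rho_1(x)$ of $x$. Two such cores of one colour would have to be more than $0.99\lambda\rho_1(x)$ apart. So at most one cell per colour meets $B(x,\rho'(x))$. This proves disjointness and adds at most $\ell$ windows to the count in step 7. Thus (I1)–(I3) hold for $\rho'$ and $T/2$.

Since $\sum b_Z^2\ge1$, normalization does not increase distances between weight vectors. At most $2\ell$ of the $b_Z$ are nonzero at $x$ or $y$. One that is nonzero at $x$ changes by at most $\min\{1,C\ell d/\rho_1(x)\}$, and symmetrically for $y$. Combining this with (F.13) for $\rho_1$ gives (F.12).

In the last phase $T=2$, so every cell of the ball round is a singleton $\{c\}\subseteq V_Z$. Invariant (I3) bounds all lists, and the construction is complete. ∎

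### APPENDIX G
### PROOF OF LEMMA 11

*Proof:* 1. *Gluing.* Suppose the links carry maps $f_e,g_e:X\to\mathbb R^{\tilde O(n)}$ with two properties. First, the sum of $f_e(x)^Tg_e(y)$ along any chain for $x$ or for $y$ equals a number $R(x,y)$. Second, for all links and points,
$$|f_e(x)^Tg_{e'}(y)|\le\kappa\,d_e(x)d_{e'}(y).\tag{G.16}$$
Let $f(x)$ have one block per colour, equal to the sum of $\omega_e(x)f_e(x)$ over that colour. Define $g$ in the same way. Property 1 of Lemma 10 gives
$$R(x,y)=\tfrac12\sum_e\big(\omega_e(x)^2+\omega_e(y)^2\big)f_e(x)^Tg_e(y).$$
As in the IMS localization formula [24], subtraction leaves squared differences of weights:
$$f(x)^Tg(y)-R(x,y)=-\tfrac12\sum_e(\omega_e(x)-\omega_e(y))^2f_e(x)^Tg_e(y)+\sum_{\substack{e\ne e'\\ \text{same colour}}}\omega_e(x)\omega_{e'}(y)f_e(x)^Tg_{e'}(y).$$
Each colour contributes at most three nonzero terms. In a nonzero term of the last sum, $\omega_e(y)=\omega_{e'}(x)=0$. Property 3 therefore yields
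$$|f(x)^Tg(y)-R(x,y)|\le\tilde O(\kappa\beta^2)\|x-y\|^2.\tag{G.17}$$

2. *The projection.* Choose $N=\tilde O(n)$ exceeding both $\log(2q)$ and every $\dim V_e^+$. Let $k'$ be $k$ times a sufficiently large polylogarithmic factor. Let $G$ be $k'\times p$ with independent $\mathcal N(0,1/k')$ entries, and put $E=I-G^TG$.

By (F3), with probability at least $0.9$, the bilinear form $E$ has norm at most $\eta=C\sqrt{N/k'}\le1/4$ on every space $V_e^++\mathbb Rx$.

3. *The sketch.* Let $P_e^\pm$ be the orthogonal projections onto $V_e^\pm$. Write $\Pi=P_e^+-P_e^-$ and $x^\pm=x-P_e^\pm x$. Choose independent uniform isometries $O_e:V_e^+\oplus V_e^+\to\mathbb R^{2N}$, and set
$$f_e(x)=O_e(\Pi x,\ \eta^{-1}\Pi Ex^+),\qquad g_e(y)=O_e(\Pi Ey^-,\ \eta\,\Pi y).$$
Then
$$f_e(x)^Tg_e(y)=(x^-)^TEy^--(x^+)^TEy^+,$$
which telescopes along either chain to $R(x,y)=x^TEy$.

Applying (F3) to the planes spanned by $x^\pm,y^\pm$ proves (G.16) for $e=e'$, with $\kappa=C\sqrt{\log(2q)/k'}$. For $e\ne e'$, use $\|f_e(x)\|\le\sqrt2\,d_e(x)$ and $\|g_{e'}(y)\|\le\sqrt2\,\eta\,d_{e'}(y)$. Concentration on the sphere supplies a further factor $C\sqrt{\log(2q)/N}$, which gives the same $\kappa$. These bounds fail with total probability at most $0.1$.

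Take $u(x)=(Gx,f(x))$ and $v(y)=(Gy,g(y))$. By (G.17) and the choice of $k'$, this is a $(\beta^2/\sqrt k)$-sketch.

4. *The embedding.* Put $Q=I-(1-2\eta)G^TG$. On each space $V_e^++\mathbb Rx$,
$$\eta\|z\|^2\le z^TQz\le3\eta\|z\|^2.$$
Now let $P_e^\pm$ be the $Q$-orthogonal projections onto $V_e^\pm$. Let $f_e(x)=g_e(x)$ be the coordinates of $(P_e^+-P_e^-)x$ in a $Q$-orthonormal basis of $V_e^+$, padded to length $N$. Then
$$f_e(x)^Tf_e(y)=\big((P_e^+-P_e^-)x\big)^TQy,$$
which telescopes along either chain to $R(x,y)=x^TQy$. Also
$$\|f_e(x)\|^2\le\min_{z\in V_e^-}(x-z)^TQ(x-z)\le3\eta\,d_e(x)^2,$$
so (G.16) holds with $\kappa=3\eta$.

For $F(x)=(\sqrt{1-2\eta}\,Gx,\ f(x))$, inequality (G.17) gives
$$|F(x)^TF(y)-x^Ty|\le\tilde O(\eta\beta^2)\|x-y\|^2.$$
Taking $x=y$ shows that norms are preserved exactly. By the choice of $k'$, the map $F$ is a $(\beta^2\sqrt{n/k})$-embedding. Both constructions have dimension $k'+\tilde O(n)=\tilde O(k)$. ∎
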